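# Estimation of the multivariate distribution function in a censored regression model under an entropy condition on the censoring

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the joint distribution of a covariate vector and a right-censored response, up to a time at which the conditional probability of being at risk is bounded away from zero. Lopez (2009) obtained a uniform i.i.d. representation when the censoring depends on a known scalar index and the model is smooth in that index. We construct a weighted empirical distribution function which has the same representation without an index, and without smoothness of the covariate law, the response law or the integrands. We assume that the conditional censoring distribution belongs to a known class with uniform entropy $O(\varepsilon^{-\gamma})$, $\gamma<2$, and that near ties between response and censoring are rare. The representation is uniform over any prescribed bounded Donsker class, and over unbounded ones under an envelope condition. For $\gamma=2$, root-$n$ estimation can be impossible. The estimator depends on both classes and is not computationally practical.

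**Key words:** Right censoring; Uniform central limit theorem; Metric entropy; Defensive forecasting.

**Short title:** Censored regression under an entropy condition

## 1 Introduction

When a response $Y$ is censored by a variable $C$, the distribution function $F(x,y)=\mathbb P(X\le x,Y\le y)$ can be estimated by reweighting the uncensored observations. Stute (1996) used Kaplan-Meier weights, which require $Y$ and $C$ to be independent. Akritas (1994) and Van Keilegom and Akritas (1999) required only conditional independence, but worked with a scalar covariate.

Lopez (2009) used weights based on the estimator of Beran (1981). His Theorem 3.5 gives an i.i.d. representation of $\int\phi\,d\hat F$, uniformly over a class $\mathcal F$. The censoring must depend on $X$ through a known scalar $Z=g(X)$ with a smooth density. The conditional laws of the observations must have four derivatives in $z$, and the conditional integrals of $\phi$ must have two. The products of $\mathcal F$ with a class of smooth functions must form a Donsker class. Lopez, Patilea and Van Keilegom (2013) let $g$ depend on a finite-dimensional parameter for which an asymptotically linear estimator is available. Doubly robust estimators (van der Laan and Robins, 2003; Westling et al., 2024) accept covariates of any dimension, but their analysis needs a joint rate condition on estimators of the conditional laws of $C$ and $Y$.

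We show that the conditional law of $Y$ need not be estimable at any rate. Our main result (Theorem 3.6) gives Lopez's representation, for a new set of weights, under two main conditions. The conditional distribution function of $C$ lies in a known class with entropy exponent $\gamma<2$, and $C$ rarely falls just before $Y$. The class $\mathcal F$ may be any bounded Donsker class, or an unbounded one satisfying an envelope condition. The theorem covers the models and classes of Lopez's theorem (Proposition 4.3), and it allows an unknown nonparametric index (Proposition 4.2). The condition $\gamma<2$ cannot be replaced by $\gamma\le 2$ (Theorem 3.7).

Section 2 describes the estimator. Section 3 contains the asymptotic results, and Section 4 applies them. Section 5 concludes, and the remaining proofs are in Section 6.

## 2 Model and estimation procedure

### 2.1 The model and the representation

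We observe $n$ independent copies of $(X,T,\delta)$, where $X\in\mathbb R^d$, $T=Y\wedge C$ and $\delta=\mathbf 1_{Y\le C}$. Let $Z=g(X)\in\mathbb R^q$ for a known Borel map $g$. The choice $Z=X$ is allowed. As in Lopez (2009), we suppose that

$$Y\perp C\mid Z,\qquad \mathbb P(Y\le C\mid X,Y)=\mathbb P(Y\le C\mid Z,Y),\qquad \mathbb P(Y=C)=0. \tag{2.1}$$

Fix $\tau\in\mathbb R$. All integrands $\phi(x,y)$ vanish for $y>\tau$. Put

$$G(t|z)=\mathbb P(C\le t\mid Z=z),\quad V=\frac1{1-G},\quad V_i=V(T_i-|Z_i),\quad \Delta_i=\delta_i\mathbf 1_{T_i\le\tau}.$$

Under (2.1) and the positivity condition of Assumption 1 below,

$$E[\Delta_iV_i\phi(X_i,T_i)\mid Z_i]=E[\phi(X_i,Y_i)\mid Z_i]. \tag{2.2}$$

If $G$ were known, one could therefore use $\int\phi\,d\tilde F=n^{-1}\sum_i\Delta_iV_i\phi(X_i,T_i)$. Lopez's representation adds to this the average of

$$\Psi_i(\phi)=\int_{-\infty}^\tau \mu_\phi(t|Z_i)V(t|Z_i)\,dM_i(t),$$

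where $\mu_\phi(t|z)=E[\phi(X,Y)\mid Y\ge t,Z=z]$ and

$$M_i(t)=(1-\delta_i)\mathbf 1_{T_i\le t}-\int_{-\infty}^t\mathbf 1_{T_i\ge s}V(s-|Z_i)\,dG(s|Z_i).$$

For a bounded function $e$ vanishing after $\tau$, define

$$A_i(e)=(1-\delta_i)e(T_i)V_i-\int_{t<T_i}e(t)\,dV(t|Z_i).$$

We have $dV(t)=V(t)V(t-)\,dG(t)$. Given $(Z_i,Y_i)$, both terms thus have expectation $\int_{t<Y_i}e(t)V(t-|Z_i)\,dG(t|Z_i)$, so $E[A_i(e)\mid Z_i]=0$. Since $Y_i$ is almost surely not an atom of $G(\cdot|Z_i)$, the same formula for $dV$ gives $\Psi_i(\phi)=A_i(\mu_\phi(\cdot|Z_i))$.

### 2.2 Construction of the estimator

The construction uses:

- a class $\mathcal G$ containing $G$, and its entropy exponent $\gamma$;
- the class $\mathcal F$ and its envelope $\Phi$;
- a truncation level $B$ and an auxiliary weight function $\check V$.

Let $N=\lfloor n/2\rfloor$. For bounded $\Phi$ one takes $B=\log N$ and $\check V=0$. We call observations $1,\dots,N$ the main sample and the next $N$ the pilot sample. Set

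$$r=N^{-1/(2+\gamma)},\qquad L_1=Nr^2=r^{-\gamma},\qquad L_2=N^{1/2}B^{-1}e^{-\sqrt{\log N}}.$$

Write $\|\phi\|_N^2=N^{-1}\sum_{i\le N}\Delta_i\phi(X_i,T_i)^2$. The pilot version of this seminorm is $\|\cdot\|_N'$, the $L^2(F)$ norm is $\|\cdot\|_F$, and the supremum norm is $|\cdot|_\infty$.

**Time grid.** Let $\mathbb T_l$ consist of $\tau$ and the multiples of $2^{-l}$ in $[-2^l,\tau]$. Let $t_1<\dots<t_m=\tau$ be the points of $\mathbb T_{\lceil\log^2N\rceil}$ together with the pilot times not exceeding $\tau$, and put $t_0=-\infty$. The $k$th *cell* is $(t_{k-1},t_k]$. Let $K_i$ be the index of the cell containing $T_i$, with $K_i=m+1$ if $T_i>\tau$. Note that $\log m=O(\log^2N)$.

**Nets for $\mathcal G$.** Each $G'\in\mathcal G$ defines an $N\times m$ matrix with entries $1/\{1-G'(t_{k-1}|Z_i)\}$, where $G'(t_0|\cdot)=0$. Denote by $w$ the matrix of the true $G$. Let $\varepsilon_j=2^{-j}r$, and let $J$ be the first index with $\varepsilon_J\le r^2$. For $0\le j\le J$, let $\mathcal V_j$ be a maximal $\varepsilon_j$-separated set of these matrices for $|\cdot|_\infty$.

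**Net for $\mathcal F$.** Write $\phi^\circ=\phi\mathbf 1_{\Phi\le B}$. Let $\mathcal F_N$ be a maximal subset of $\mathcal F$ whose distinct members satisfy $\|f_1^\circ-f_2^\circ\|_N'>L_2^{-1/2}$. For $\phi\in\mathcal F$, choose $f_\phi\in\mathcal F_N$ with $\|\phi^\circ-f_\phi^\circ\|'_N\le L_2^{-1/2}$. Let $\psi_\phi$ be $f_\phi^\circ$ rounded towards zero to a multiple of $1/N$.

We also fix two countable dictionaries. The first, $\mathcal D=\{\chi_1,\chi_2,\dots\}$, consists of the rational combinations of indicators of sets $S\times(s',s]$. Here $S\subset\mathbb R^d$ is a box with rational or infinite endpoints, and $s',s\in\{-\infty\}\cup\bigcup_l\mathbb T_l$. The second, $\{b_1,b_2,\dots\}$, consists of the rational combinations of indicators of such boxes in $\mathbb R^q$.

**Forecasts.** Let $\mathbb A$ be the finite partition of $\mathbb R^d\times(-\infty,\tau]$ generated by the cells, the functions $\psi_\phi$, and $\chi_1,\dots,\chi_N$. Each atom $a$ lies over one cell, with index $k(a)$. When $\Delta_i=1$, let $a_i$ be the atom containing $(X_i,T_i)$.

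An *array* is a family $\psi=(\psi_i(a))_{i\le N,\,a\in\mathbb A}$. A function constant on atoms is an array, and so is a matrix $v$, through $v_i(a)=v_{i,k(a)}$. For arrays, $\|\psi\|_N^2=N^{-1}\sum_i\Delta_i\psi_i(a_i)^2$.

A *forecast* is a discrete hazard, that is, a map $\lambda:\mathbb A\to[0,1]$ with $\bar\lambda_k:=\sum_{k(a)=k}\lambda(a)\le1$ for all $k$. For an array $\psi$, put

$$e^\psi_{ik}(\lambda)=\sum_{k(a)>k}\psi_i(a)\lambda(a)\prod_{k<l<k(a)}(1-\bar\lambda_l),\qquad 0\le k\le m+1. \tag{2.3}$$

This is the predicted mean of $\psi$ given survival beyond cell $k$. The coefficients of $\psi_i$ sum to at most one, and

$$e^\psi_{i,k-1}-e^\psi_{ik}=\sum_{k(a)=k}\lambda(a)\{\psi_i(a)-e^\psi_{ik}\}. \tag{2.4}$$

Let $\mathcal S_i$ be the $\sigma$-field generated by the pilot sample, $Z_1,\dots,Z_N$, and the first $i$ observations. A *rule* is an $\mathcal S_0$-measurable array $h_i(a;\lambda)$ which depends continuously on $\lambda$. Once forecasts $\lambda_1,\dots,\lambda_N$ are chosen, row $i$ of a rule, or of $e^\psi$, is evaluated at $\lambda_i$. Define

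$$\Lambda_i(h)=\sum_{k(a)\le K_i}\lambda_i(a)h_i(a),\qquad D_i(h)=\Delta_ih_i(a_i)-\Lambda_i(h).$$

**Lemma 2.1** *Let $R$ finite lists of rules be given. There are $\mathcal S_{i-1}$-measurable forecasts $\lambda_i$ such that, for every realization of the data, each list $\mathcal H$ and each $h\in\mathcal H$,*

$$\Big|\sum_{i\le N}D_i(h)\Big|\le3\sqrt{N\ell}\,\|h\|_N+2\ell|h|_\infty,\qquad \ell=\log(2NR|\mathcal H|).$$

The proof is in Section 6.1. We now specify the lists, always counting repetitions. Let $\mathcal L_1$ consist of the constant $1$ and the elements of $\mathcal V_0-\mathcal V_0$. Let $\mathcal L_2$ consist of all $\psi_1-\psi_2-\psi_3+\psi_4$ whose terms are taken from $0,\chi_1,\dots,\chi_N$ and $(\psi_f)_{f\in\mathcal F_N}$. Put $\mathcal U_0=\mathcal V_0\cup(\mathcal V_0-\mathcal V_0)$ and $\mathcal U_j=\mathcal V_j-\mathcal V_{j-1}$. We apply Lemma 2.1 to the following $O(\log N)$ lists:

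- (a) $\{\psi^2:\psi\in\mathcal L_\nu\}$, for $\nu=1,2$;
- (b) $\{u(\psi-e^\psi):u\in\mathcal U_j,\ \psi\in\mathcal L_\nu\}$, for $\nu=1,2$ and $0\le j\le J$;
- (c) the rules $\{e^\chi_{i0}-b(Z_i)\}\,v(\chi-e^\chi)$, with $v\in\mathcal V_0$, $\chi\in\{\chi_1,\dots,\chi_N\}$ and $b\in\{b_1,\dots,b_N\}$.

Write $\xi_i(\psi,u)=D_i(u(\psi-e^\psi))$. This quantity is bilinear in $(\psi,u)$.

**The estimator.** Let $\hat v$ minimize

$$\|v\|_N^2-\frac2N\sum_{i\le N}e^v_{i0}\quad\text{over }v\in\mathcal V_0. \tag{2.5}$$

For $\phi\in\mathcal F$ and $\psi=\psi_\phi$, set

$$\hat I(\phi)=\frac1N\sum_{i\le N}\Big\{e^\psi_{i0}+\xi_i(\psi,\hat v)+\Delta_i\hat v_{iK_i}(\phi^\circ-\psi)+\Delta_i\check V(T_i,Z_i)(\phi-\phi^\circ)\Big\}, \tag{2.6}$$

where the functions in the last two terms are evaluated at $(X_i,T_i)$. Let $\bar I$ be the average of $\hat I$ and its counterpart with the two samples exchanged. Finally, for $y\le\tau$,

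$$\hat F(x,y)=\sum_{i\le n}\Delta_iW_i\mathbf 1_{X_i\le x,\,T_i\le y}, \tag{2.7}$$

where the weights minimize $\sup_{\phi\in\mathcal F}|\int\phi\,d\hat F-\bar I(\phi)|$ subject to $W_i\ge0$ and $\sum_iW_i\le1$. If no observation is censored by time $\tau$, we take $W_i=1/n$ instead, which gives the empirical distribution function.

### 2.3 Relation to earlier approaches

The first two terms of (2.6) have the usual augmented inverse probability form (van der Laan and Robins, 2003). Ordinarily the augmentation comes from an accurate estimator of the response law. Here the forecasts are chosen so that their residuals are nearly orthogonal to every possible error in the censoring weights.

Other ways to weaken the usual product-rate condition are known.

- Robins et al. (2008) use higher-order corrections under Hölder smoothness.
- Hirshberg and Wager (2021) put a Donsker condition on the outcome regression.
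- Díaz (2019), for discrete survival times, and van der Laan, Luedtke and Carone (2024) need only one accurate nuisance estimator, together with conditions on auxiliary regressions or a partial orthogonality condition.
- Gu et al. (2026) improve on the product rate for scalar parameters with uncensored data.

To our knowledge, none of these works gives a uniform representation under censoring in continuous time from an entropy bound on $G$.

Several of our tools are borrowed. Lemma 2.1 is a version for hazards of defensive forecasting (Vovk, Takemura and Shafer, 2005; Chernov et al., 2010), which descends from Foster and Vohra (1998). Nuisance estimates built from past observations are used by Luedtke and van der Laan (2016). Criterion (2.5) is a Riesz regression loss (Chernozhukov et al., 2021). Cutting a Donsker class near the scale $N^{-1/4}$ goes back to Giné and Zinn (1984).

## 3 Asymptotic properties

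### 3.1 Assumptions

To avoid measurability questions, we assume that each of $\mathcal F$ and $\mathcal G$ has a countable subclass of which every member is a pointwise sequential limit. Nets are selected greedily from these subclasses. By dominated convergence, we may then treat $\mathcal F$ as countable.

**Assumptions on the model.**

**Assumption 1** *Condition (2.1) holds, and $\mathbb P(T>\tau\mid Z)\ge\eta$ almost surely for some $\eta>0$.*

**Assumption 2** *$G$ belongs to a known class $\mathcal G$ of Borel functions from $(-\infty,\tau]\times\mathbb R^q$ to $[0,1-\eta]$. For some $0<\gamma<2$, the covering numbers satisfy*

$$\sup_Q\log\mathcal N(\varepsilon,\mathcal G,L^2(Q))\le c_0\,\varepsilon^{-\gamma},\qquad0<\varepsilon\le1, \tag{3.1}$$

*where $Q$ ranges over finitely supported probability measures.*

**Assumption 3** *Let $p_N$ be the probability that $C_1<Y_1\le\tau$ and that $C_1$ and $Y_1$ lie in the same cell. Then $p_N=O(N^{-\beta})$ for some $\beta>1/2$.*

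Assumption 3 is a quantitative form of $\mathbb P(Y=C)=0$. Lemma 4.1 gives sufficient conditions which do not involve the grid.

**Assumptions on the family of functions.**

**Assumption 4** *$\mathcal F$ is $F$-Donsker, with an envelope $\Phi\in L^2(F)$ vanishing for $y>\tau$.*

**Assumption 5** *$B\to\infty$ and $B=O(N^\alpha)$, where $0<\alpha<\min\{\beta,2/(2+\gamma)\}-1/2$. The function $\check V$ depends only on the pilot sample, and*

$$\int\Phi\mathbf 1_{\Phi>B}\,\big|\check V(y,g(x))-V(y-|g(x))\big|\,dF(x,y)=o_P(N^{-1/2}).$$

For bounded $\Phi$, Assumption 5 holds with $B=\log N$ and $\check V=0$. If $\int\Phi^{1+1/(2\alpha)}dF<\infty$, it holds with $B=N^\alpha$ and $\check V=0$. We use a nonzero $\check V$ only in Section 4.2.

Throughout, $c$ denotes constants that do not depend on $N$. We write $x\lesssim y$ if $x\le c(\log N)^c\,y$ with probability tending to one, simultaneously for all the arrays or functions concerned. Put $s_N=r^2+N^{-\beta}$ and $\ell_\nu=\log(N|\mathcal L_\nu|)$. By Assumption 5,

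$$L_1\le Ns_N=O(N^{-\epsilon_0}L_2)\ \text{ for some }\epsilon_0>0,\qquad (\log N)^cBL_2=o(N^{1/2})\ \text{ for every }c. \tag{3.2}$$

Assumptions 1 to 5 are in force in Lemmas 3.1 to 3.5. The first of these is proved in Section 6.2.

**Lemma 3.1** *We have $\log|\mathcal V_j|\lesssim\varepsilon_j^{-\gamma}$ and $\ell_\nu\lesssim L_\nu$. Uniformly in $\phi\in\mathcal F$,*

$$\|\phi^\circ-\psi_\phi\|_N\lesssim L_2^{-1/2},\qquad \|\phi-f_\phi\|_F+\|\phi-\psi_\phi\|_F=o_P(1).$$

### 3.2 Properties of the forecasts

Let $e_i^\psi$ be the step function equal to $e^\psi_{ik}$ on cell $k$ and to zero after $\tau$. Put $d_i=\Delta_i(V_i-w_{iK_i})\ge0$. Since $Ed_i\le\eta^{-2}p_N$, we have $\sum_id_i\lesssim Ns_N$. The basic identity is

$$e^\psi_{i0}+\xi_i(\psi,w)=\Delta_iw_{iK_i}\psi_i(a_i)+A_i(e_i^\psi)+d_ie^\psi_{iK_i}. \tag{3.3}$$

To check it, drop the indices $i$ and $\psi$, put $w_{m+1}=V(\tau|Z)$, and let $\Sigma=\sum_{k<K}(w_{k+1}-w_k)e_k$. By (2.4), summation by parts and $w_1=1$, the left side equals $\Delta w_K(\psi-e_K)+w_Ke_K-\Sigma$. The definition of $A$ gives $A(e)=(1-\Delta)w_Ke_K-\Sigma-de_K$. This proves (3.3).

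The variables $A_i(e_i^\psi)$ are martingale differences for $(\mathcal S_i)$, bounded by the predictable quantities $2|e_i^\psi|_\infty/\eta$. By Hoeffding's lemma, for every real $\theta$,

$$E\Big[\exp\Big\{\theta\sum_iA_i(e_i^\psi)-2\theta^2\eta^{-2}\sum_i|e_i^\psi|_\infty^2\Big\}\Bigm|\mathcal S_0\Big]\le1. \tag{3.4}$$

Choose $v^{(j)}\in\mathcal V_j$ with $|w-v^{(j)}|_\infty\le\varepsilon_j$, and write $v^*=v^{(0)}$.

**Lemma 3.2** *For $\psi\in\mathcal L_\nu$, we have $|\sum_i\xi_i(\psi,w-v^*)|\lesssim|\psi|_\infty L_\nu$.*

**Proof.** List (a) with $\psi=1$ gives $\sum_i\Lambda_i(1)\lesssim N$. Hence, for any matrix $u$ and any array $\psi$,

$$\sum_i|\xi_i(\psi,u)|\lesssim N|\psi|_\infty|u|_\infty. \tag{3.5}$$

The contribution of $w-v^{(J)}$ is therefore $\lesssim|\psi|_\infty L_1$.

For $u=v^{(j)}-v^{(j-1)}$, the rule $u(\psi-e^\psi)$ is bounded by $6\varepsilon_j|\psi|_\infty$. Its list has $\ell\lesssim L_\nu+\varepsilon_j^{-\gamma}\lesssim N$, because $\varepsilon_j^{-\gamma}\le4r^{-2\gamma}\le4N$. Lemma 2.1 gives

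$$\Big|\sum_i\xi_i(\psi,u)\Big|\lesssim|\psi|_\infty\,\varepsilon_j\sqrt{N(L_\nu+\varepsilon_j^{-\gamma})}\le|\psi|_\infty\big(\sqrt{L_1L_\nu}+L_1\big),$$

where we used $\varepsilon_j\le r$ and $\gamma<2$. Sum over the $O(\log N)$ values of $j$ and use (3.2). ∎

The next bound has no additional logarithmic factor, which matters in the proof of Theorem 3.6.

**Lemma 3.3** *With probability tending to one, for $\nu=1,2$ and all $\psi\in\mathcal L_\nu$,*

$$\sum_i|e_i^\psi|_\infty^2\le c\big(N\|\psi\|_N^2+\ell_\nu|\psi|_\infty^2\big).$$

**Proof.** By homogeneity take $|\psi|_\infty=1$, and put $x_i=|e_i^\psi|^2_\infty\in[0,1]$. The Cauchy-Schwarz inequality in (2.3) gives $x_i\le\sum_a\lambda_i(a)\psi_i(a)^2$. When $T_i>\tau$, this sum is $\Lambda_i(\psi^2)$. So, by list (a),

$$\sum_ix_i\mathbf 1_{T_i>\tau}\le\sum_i\Lambda_i(\psi^2)\le c(N\|\psi\|_N^2+\ell_\nu).$$

Since $x_i$ is predictable,

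$$E[\exp(-x_i\mathbf 1_{T_i>\tau})\mid\mathcal S_{i-1}]\le1-\eta(1-e^{-x_i})\le e^{-\eta x_i/2}.$$

Thus $(\eta/2)\sum_ix_i\le\sum_ix_i\mathbf 1_{T_i>\tau}+\ell_\nu$, except with conditional probability at most $e^{-\ell_\nu}$ given $\mathcal S_0$. The union of these exceptional events over $\mathcal L_\nu$ has probability at most $1/N$. ∎

Define

$$U_N(\psi)=N^{-1/2}\sum_{i\le N}A_i(e_i^\psi),\qquad\Xi_N(\phi)=N^{-1/2}\sum_{i\le N}\Psi_i(\phi).$$

The following lemma, proved in Section 6.3, expresses that the forecasts are consistent. No rate is needed.

**Lemma 3.4** *For each fixed $\chi\in\mathcal D$, $U_N(\chi)-\Xi_N(\chi)=o_P(1)$.*

### 3.3 Estimation of the censoring weights

**Lemma 3.5** *We have $\|\hat v-w\|_N^2\lesssim s_N$.*

**Proof.** Let $\psi=\hat v-v^*\in\mathcal L_1$. By (2.5) and (3.3),

$$\begin{aligned}N\|\hat v-w\|_N^2-N\|v^*-w\|_N^2&\le2\sum_i\{e^\psi_{i0}-\Delta_iw_{iK_i}\psi_i(a_i)\}\\&=2\sum_i\{A_i(e_i^\psi)-\xi_i(\psi,v^*)-\xi_i(\psi,w-v^*)+d_ie^\psi_{iK_i}\}.\end{aligned}$$

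The last two terms contribute $\lesssim Ns_N$, by Lemma 3.2 and the bound on $\sum_id_i$. For the first, apply (3.4) with $\theta=1/\log N$ and take a union bound over $\mathcal L_1$. For the second, use list (b) and the inequality $3\sqrt{\ell x}\le x/\log N+3\ell\log N$. With Lemma 3.3, these two terms contribute at most

$$cN\|\psi\|_N^2/\log N+c(\log N)^cL_1$$

with probability tending to one. Finally, $\|v^*-w\|_N\le r$ and $\|\psi\|_N^2\le2\|\hat v-w\|_N^2+2r^2$. The resulting multiple of $\|\hat v-w\|_N^2$ is absorbed into the left side. ∎

### 3.4 Uniform central limit theorem

**Theorem 3.6** *Under Assumptions 1 to 5, the estimator (2.7) satisfies*

$$\int\phi\,d(\hat F-\tilde F)=\frac1n\sum_{i=1}^n\Psi_i(\phi)+R_n(\phi),\qquad\sup_{\phi\in\mathcal F}|R_n(\phi)|=o_P(n^{-1/2}).$$

*Moreover, $\sqrt n\int\phi\,d(\hat F-F)$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight centered Gaussian process with the covariance of $\Delta_1V_1\phi(X_1,T_1)+\Psi_1(\phi)$.*

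Taking indicators of orthants gives weak convergence of $\sqrt n(\hat F-F)$ on $\mathbb R^d\times(-\infty,\tau]$ under Assumptions 1 to 3 alone. When $Z=X$, the influence function is the efficient one of the nonparametric model (van der Laan and Robins, 2003).

**Proof.** We abbreviate van der Vaart and Wellner (1996) to VW.

*Step 1: the leading terms.* Draw $(X^*,Y^*)$ from the law of $(X,Y)$ given $Z_1$, conditionally independently of the first observation. Let

$$\Gamma=A_1\big(t\mapsto\mathbf 1_{t\le Y^*\wedge\tau}/\mathbb P(Y\ge t\mid Z=Z_1)\big).$$

Then $|\Gamma|\le2\eta^{-2}$, and $\Psi_1(\phi)=E[\Gamma\phi(X^*,Y^*)\mid X_1,T_1,\delta_1]$ by Fubini's theorem. In particular, $E\Psi_1(\phi)^2\le c\|\phi\|_F^2$.

A Donsker class with an integrable envelope remains Donsker after multiplication by a bounded function (VW, Example 2.10.10). Its empirical process is then asymptotically equicontinuous in mean (VW, Corollary 2.3.12). By Jensen's inequality, this property passes to conditional expectations. Hence $\Xi_N$ and $\sqrt n\int\phi\,d(\tilde F-F)$ are asymptotically equicontinuous for $\|\cdot\|_F$, a seminorm for which $\mathcal F$ is totally bounded. The second assertion of the theorem therefore follows from the first.

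*Step 2: reduction to a martingale.* Let $\psi=\psi_\phi$. By (2.6) and (3.3),

$$\begin{aligned}N\hat I(\phi)-\sum_{i\le N}\Delta_iV_i\phi-\sqrt N\,U_N(\psi)={}&\sum_i\xi_i(\psi,\hat v-w)+\sum_id_i(e^\psi_{iK_i}-\phi^\circ)\\&+\sum_i\Delta_i(\hat v-w)_{iK_i}(\phi^\circ-\psi)\\&+\sum_i\Delta_i\{\check V(T_i,Z_i)-V_i\}(\phi-\phi^\circ).\end{aligned}$$

List (b) gives $|\sum_i\xi_i(\psi,\hat v-v^*)|\lesssim B(L_2+N\|\hat v-v^*\|_N^2)$. By Lemmas 3.2 and 3.5, the first sum is thus $\lesssim BL_2$. The second is $\lesssim BNs_N$. By the Cauchy-Schwarz inequality and Lemmas 3.1 and 3.5, the third is $\lesssim\sqrt N(Ns_N/L_2)^{1/2}$. All three are $o_P(\sqrt N)$ by (3.2).

In the fourth sum, bound $|\phi-\phi^\circ|$ by $\Phi\mathbf 1_{\Phi>B}$. Assumption 5 and Markov's inequality, given the pilot sample, show that it is $o_P(\sqrt N)$. All these bounds are uniform in $\phi$.

*Step 3: equicontinuity of the martingale.* Let $\mathbb P'$ and $E'$ denote probability and expectation given the pilot sample. Since $e^x\le1+2x$ on $[0,1]$, Chernoff's bound shows that

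$$N\|\psi\|_N^2\le2N\|\psi\|_F^2+\ell_2|\psi|_\infty^2\quad\text{for all }\psi\in\mathcal L_2,$$

with probability at least $1-1/N$. Let $\Omega_N$ be the intersection of this event with that of Lemma 3.3. Optimizing $\theta$ in (3.4) gives, for $\psi\in\mathcal L_2$ and $x>0$,

$$\mathbb P'(\Omega_N,\ |U_N(\psi)|>x)\le2e^{-x^2/\{c\sigma(\psi)^2\}},\qquad\sigma(\psi)=\|\psi\|_F+|\psi|_\infty\sqrt{\ell_2/N}. \tag{3.6}$$

We use Talagrand's comparison theorem (Talagrand, 2014, Theorem 2.4.12). Let $\mathbb X$ be a centered Gaussian process on a finite set, with canonical distance $\varrho$. If $\mathbb P(|U_p-U_{p'}|>x)\le2\exp\{-x^2/\varrho(p,p')^2\}$ for all $p,p',x$, then $E\max|U_p-U_{p'}|\le cE\max\mathbb X_p$.

Fix $\epsilon>0$. The index set is the set of pairs $p=(f,f')\in\mathcal F_N^2$ with $\|f-f'\|_F\le2\epsilon$. Take

$$U_p=\mathbf 1_{\Omega_N}U_N(\psi_f-\psi_{f'}),\qquad \mathbb X_p=\mathbb W(f-f')+B\sqrt{\ell_2/N}\,\zeta_p,$$

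where $\mathbb W$ is the isonormal process on $L^2(F)$ and the $\zeta_p$ are independent standard normal variables, independent of $\mathbb W$. The map $\phi\mapsto\phi^\circ$ is a linear contraction of $L^2(F)$, and rounding changes a function by at most $1/N$. So (3.6) gives the required increment bound, up to a constant. Since $U_{(f,f)}=0$,

$$E'\max_p|U_p|\le c\,E\sup_{\|\phi-\phi'\|_F\le2\epsilon}\mathbb W(\phi-\phi')+cB\ell_2/\sqrt N, \tag{3.7}$$

where $\phi,\phi'$ range over $\mathcal F$. The last term is $o_P(1)$ by (3.2). The first tends to zero with $\epsilon$, because a Donsker class is pregaussian.

*Step 4: identification of the martingale.* Let $\phi_1,\dots,\phi_k$ be an $\epsilon$-net of $\mathcal F$ in $L^2(F)$. Choose $\chi^{(j)}\in\mathcal D$ with $\|\chi^{(j)}-\phi_j\|_F\le\epsilon/k$. If $\|\phi-\phi_j\|_F\le\epsilon$, write $U_N(\psi_\phi)-\Xi_N(\phi)$ as

$$U_N(\psi_\phi-\psi_{\phi_j})+U_N(\psi_{\phi_j}-\chi^{(j)})+(U_N-\Xi_N)(\chi^{(j)})+\Xi_N(\chi^{(j)}-\phi_j)+\Xi_N(\phi_j-\phi).$$

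By Lemma 3.1, the first term is controlled by (3.7) with probability tending to one. By (3.6) and Lemma 3.1, the second satisfies

$$E'\Big[\mathbf 1_{\Omega_N}\max_j|U_N(\psi_{\phi_j}-\chi^{(j)})|\Big]\le c\epsilon+o_P(1).$$

The third is $o_P(1)$ by Lemma 3.4. The maximum over $j$ of the absolute value of the fourth has expectation at most $c\epsilon$. The fifth is controlled by Step 1. Letting $N\to\infty$ and then $\epsilon\to0$, we obtain $\sup_\phi|U_N(\psi_\phi)-\Xi_N(\phi)|=o_P(1)$.

Combine this with Step 2 and average over the two samples. An unused last observation changes the averages by $O_P(1/n)$. Hence

$$\sup_{\phi\in\mathcal F}\Big|\bar I(\phi)-\int\phi\,d\tilde F-n^{-1/2}\Xi_n(\phi)\Big|=o_P(n^{-1/2}). \tag{3.8}$$

*Step 5: passage to the weights.* By Step 1, $\Xi_n$ converges weakly to a tight centered Gaussian process $\Xi$. The support of $\Xi$ is the closure of its reproducing kernel Hilbert space (van der Vaart and van Zanten, 2008, Lemma 5.1). Since $\phi\mapsto\Psi_1(\phi)$ is linear and bounded on $L^2(F)$, each element of that space has the form $\phi\mapsto\int\beta_0\phi\,dF$ with $\beta_0\in L^2(F)$. These maps can be approximated, uniformly on $\mathcal F$, with bounded $\beta_0$.

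By tightness and the portmanteau theorem, for each $\epsilon>0$ there are thus bounded functions $\beta_1,\dots,\beta_k$ such that

$$\liminf_n\mathbb P\Big(\min_{1\le j\le k}\sup_\phi\Big|\Xi_n(\phi)-\int\beta_j\phi\,dF\Big|<\epsilon\Big)\ge1-\epsilon.$$

Consider the weights $n^{-1}\Delta_iV_i\{1+n^{-1/2}\beta_j(X_i,T_i)\}$. They are nonnegative for large $n$, and their sum tends to $\mathbb P(Y\le\tau)\le1-\eta$. By the uniform law of large numbers, they integrate $\phi$ to

$$\int\phi\,d\tilde F+n^{-1/2}\int\beta_j\phi\,dF+o_P(n^{-1/2}),$$

uniformly on $\mathcal F$. So the minimum defining (2.7) is $o_P(n^{-1/2})$, and (3.8) gives the representation.

It remains to consider the convention for samples without censoring. If $\mathbb P(C\le\tau)>0$, Assumption 1 shows that it is used with probability tending to zero. Otherwise $\hat F=\tilde F$ and $\Psi_i=0$, so $R_n=0$. ∎

### 3.5 Optimality of the entropy exponent

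**Theorem 3.7** *There are a class $\mathcal G$ satisfying (3.1) with $\gamma=2$, a family $\mathcal P$ of laws, and a constant $c>0$ with the following properties. Under each law in $\mathcal P$, $Z=X$ is uniform on $[0,1]$, $G\in\mathcal G$, and Assumptions 1 and 3 hold with $\tau=1$. For any sequence of estimators $\hat\vartheta_n$ of $\vartheta=\mathbb P(Y\le1)$, some fixed law in $\mathcal P$ satisfies*

$$\limsup_n\mathbb P\Big(|\hat\vartheta_n-\vartheta|\ge c\sqrt{\log n/n}\Big)\ge1/2.$$

The proof is in Section 6.4.

## 4 Applications

### 4.1 Censoring through an unknown index

We first give sufficient conditions for Assumption 3.

**Lemma 4.1** *Suppose that Assumption 1 holds.*

*(i) If $\mathbb P(0<Y-C\le\epsilon,\ Y\le\tau)+\mathbb P(Y\le-1/\epsilon)=O(\epsilon^\kappa)$ as $\epsilon\to0$, for some $\kappa>0$, then Assumption 3 holds for every $\beta>1/2$.*

*(ii) Let $1/2<\kappa\le1$. If $G(I|z)\le c\,\mathbb P(C\in I)^\kappa$ for all $z$ and all open intervals $I\subset(-\infty,\tau)$, then Assumption 3 holds for every $\beta\in(1/2,\kappa)$.*

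**Proof.** For (i), take $\epsilon=2^{-\lceil\log^2N\rceil}$. For (ii), let $I_k$ be the interior of cell $k$. Conditional independence gives $p_N\le E\max_kG(I_k|Z_1)$. For any fixed $I\subset(-\infty,\tau)$, we have $\eta\,\mathbb P(C\in I)\le\mathbb P(T\in I)$. No $I_k$ contains a pilot time. By the quantile transformation, the largest $T$-probability of an $I_k$ is at most the largest of $N+1$ uniform spacings, whose mean is $O(\log N/N)$. Jensen's inequality completes the proof. ∎

Fix $\kappa_0>0$. Let $\mathcal G^\circ$ be the class of functions $G^\circ(t|u)$, $t\le\tau$, $u\in[0,1]$, which are subdistribution functions in $t$, are bounded by $1-\eta$, and satisfy

$$\|G^\circ(\cdot|u)-G^\circ(\cdot|u')\|_{TV}\le\kappa_0|u-u'|.$$

**Proposition 4.2** *Let $\mathcal I$ be a class of functions from $\mathbb R^q$ to $[0,1]$ with uniform entropy $O(\varepsilon^{-\gamma_0})$. Then $\{G^\circ(t|u(z)):G^\circ\in\mathcal G^\circ,\ u\in\mathcal I\}$ satisfies (3.1) whenever $\gamma>1$ and $\gamma\ge\gamma_0$.*

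**Proof.** Let $u_j=2^{-j}\lfloor2^ju\rfloor$ and $j_0=\lceil\log_2(2/\varepsilon)\rceil$. Up to a uniform error $\kappa_0\varepsilon$, $G^\circ(t|u)$ equals

$$G^\circ(t|u_0)+\sum_{1\le j\le j_0}\{G^\circ(t|u_j)-G^\circ(t|u_{j-1})\}.$$

On each of $2^j+1$ strips in $u$, the term of index $j$ is a function of $t$ which vanishes at $-\infty$ and has variation at most $c2^{-j}$. Monotone functions with values in $[0,1]$ have $L^2(Q)$ entropy at most $c/\varepsilon$, for every $Q$ (VW, Theorem 2.7.5). Covering this term to accuracy $\varepsilon/j_0$ on every strip therefore requires entropy at most $cj_0/\varepsilon$. Hence $\mathcal G^\circ$ has uniform entropy $O(\varepsilon^{-1}\log^2(2/\varepsilon))$.

For the composite class, first cover $\mathcal I$ and use the Lipschitz property. Then, for each center $u$, cover $\mathcal G^\circ$ under the image of $Q$ by $(t,z)\mapsto(t,u(z))$. ∎

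Take $Z=X$, and suppose that the law of $C$ given $(X,Y)$ is $G^\circ(\cdot|u(X))$, with both $G^\circ$ and $u$ unknown. The condition $\gamma_0<2$ holds for Hölder balls of order greater than $d/2$ on a cube, for sums of uniformly bounded monotone functions of the coordinates, and for convex hulls of bounded VC classes (VW, Theorems 2.7.1, 2.7.5 and 2.6.9). In these models Theorem 3.6 needs no estimator of $u$.

For example, let $1-G(t|x)=S_0(t)^{1+\kappa_0u(x)}$, where $S_0$ is an arbitrary unknown survival function and $u$ lies in one of these classes. The variation of $y^b\log y$ on $(0,1]$ is at most one for $b\ge1$, so Proposition 4.2 applies. Since $S_0(\tau)>0$, the measures $G(\cdot|x)$ are uniformly comparable on $(-\infty,\tau]$, so Lemma 4.1(ii) applies with $\kappa=1$. For bounded Donsker classes, Theorem 3.6 then holds for every law of $(X,Y)$ compatible with Assumption 1.

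### 4.2 A known scalar index

**Proposition 4.3** *Under the hypotheses of Theorem 3.5 of Lopez (2009), let $\mathcal Z_\delta$ be his trimmed support, outside which $\Phi$ vanishes. Replace $(Y,C)$ by $(\tau+1,\tau+2)$ when $Z\notin\mathcal Z_\delta$. Then Assumptions 1 to 5 hold for suitable $\mathcal G$, $B$ and $\check V$.*

The replacement can be made on the observed data. It changes none of $\int\phi\,dF$, $\int\phi\,d\tilde F$ and $\Psi_i(\phi)$.

**Proof.** We argue on each of the finitely many intervals forming $\mathcal Z_\delta$. By his Assumptions 2 and 3, $\mathbb P(T>\tau\mid Z=z)$ is positive and continuous there. Compactness gives our Assumption 1. His Assumptions 6 and 7 imply our Assumption 4.

His Assumption 7 bounds the variation of $\partial_zG(\cdot|z)$, so $G(\cdot|z)$ is Lipschitz in total variation. Proposition 4.2 gives our Assumption 2 for every $\gamma\in(1,2)$.

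The same assumption bounds $\partial_z^2G$. On a fixed interval, $|f|_\infty\le c(h^{-1}\|f\|_{L^1}+h^2|f''|_\infty)$ for all small $h$. Apply this to $f(z)=G(t|z)-G(s|z)$, optimize in $h$, and use the lower bound on the density of $Z$. Passing to open intervals gives $G(I|z)\le c\,\mathbb P(C\in I)^{2/3}$. Thus Assumption 3 holds for every $\beta\in(1/2,2/3)$.

We may therefore choose $\gamma$ and $\beta$ so that $B=N^{1/7}$ is allowed. Let $\check V(y,z)=1/\{1-\hat G(y-|z)\}$, where $\hat G$ is Beran's estimator on the pilot sample with bandwidth $h=N^{-1/4}/\log N$. Its uniform error is $O_P(\sqrt{\log N/(Nh)})=O_P(N^{-3/8}\log N)$ (Van Keilegom and Akritas, 1999, Proposition 4.3; this is the rate used in Lopez's proof). Since $\int\Phi\mathbf 1_{\Phi>B}\,dF\le\|\Phi\|_F^2/B$ and $3/8+1/7>1/2$, Assumption 5 follows. ∎

## 5 Conclusion

Under positivity and a bound on near ties, an entropy exponent below two for the censoring distribution yields the uniform i.i.d. representation over any bounded Donsker class. The exponent two does not suffice.

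The result concerns new weights, and makes no claim about Beran's weights under these assumptions. It gives no explicit rate for the remainder, unlike Theorem 3.6 of Lopez (2009) for smooth models and VC classes. The nets are far too large for computation. We do not know whether Assumption 3 can be removed.

## 6 Technicalities

### 6.1 Proof of Lemma 2.1

Let $\mathbb O=\mathbb A\cup\{*_1,\dots,*_{m+1}\}$, with $k(*_l)=l$. The outcome $o_i$ is $a_i$ if $\Delta_i=1$, and $*_{K_i}$ otherwise. For $h:\mathbb A\to[-1/2,1/2]$, extended by zero to $\mathbb O$, put

$$\mathcal E(o,\lambda,h)=\{1+h(o)\}\exp\Big\{-\sum_{k(a)\le k(o)}\lambda(a)h(a)\Big\}.$$

A strictly positive probability $Q$ on $\mathbb O$ defines the forecast $\lambda^Q(a)=Q(a)/Q\{o:k(o)\ge k(a)\}$. We claim that

$$\sum_oQ(o)\,\mathcal E(o,\lambda^Q,h)\le1. \tag{6.1}$$

Let $x_l=\sum_{k(a)=l}\lambda^Q(a)h(a)$. Then $\mathcal E$ is a product over $l\le m$. Its $l$th factor is $1$ if $k(o)<l$, and $\{1+h(o)\mathbf 1_{k(o)=l}\}e^{-x_l}$ otherwise. On $\{k(o)\ge l\}$, the earlier factors are constant and the $l$th has conditional mean $(1+x_l)e^{-x_l}\le1$. This proves (6.1).

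Define

$$\mathcal K_i=\sum_{\mathcal H}\sum_{h\in\mathcal H}\sum_\theta\frac1{2NR|\mathcal H|}\prod_{j\le i}\mathcal E\big(o_j,\lambda_j,\theta h_j(\cdot\,;\lambda_j)\big),$$

where $\theta$ ranges over $\pm2^{-l}/|h|_\infty$, $1\le l\le N$. Zero rules are omitted, so $\mathcal K_0\le1$.

Given the past, let $\Theta(o,\lambda)\ge0$ be the value of $\mathcal K_i$ when $(o_i,\lambda_i)=(o,\lambda)$. It is continuous on the compact set of forecasts. By (6.1), $\sum_oQ(o)\Theta(o,\lambda^Q)\le\mathcal K_{i-1}$.

Fix $\epsilon>0$, and map $Q$ to the probability proportional to $\exp\{\Theta(\cdot,\lambda^Q)/\epsilon\}$. This is a continuous self-map of the compact convex set $\{Q:\min_oQ(o)\ge e^{-\max\Theta/\epsilon}/|\mathbb O|\}$. By Brouwer's theorem it has a fixed point $Q$. The entropy of $Q$ is at most $\log|\mathbb O|$, so

$$\max_o\Theta(o,\lambda^Q)\le\epsilon\log\sum_oe^{\Theta(o,\lambda^Q)/\epsilon}\le\sum_oQ(o)\Theta(o,\lambda^Q)+\epsilon\log|\mathbb O|.$$

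Letting $\epsilon\to0$ shows that the compact set $\{\lambda:\max_o\Theta(o,\lambda)\le\mathcal K_{i-1}\}$ is nonempty. Take for $\lambda_i$ its lexicographically smallest point, which is a measurable choice. Then $\mathcal K_N\le1$ for every sequence of outcomes.

Each summand of $\mathcal K_N$ is thus at most one. Put $S=N\|h\|_N^2\le N|h|_\infty^2$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we get

$$\Big|\sum_iD_i(h)\Big|\le\theta S+\ell/\theta$$

for each positive $\theta$ in the grid. Let $\theta^*=\sqrt{\ell/S}$, which is at least $2^{-N}/|h|_\infty$. If $\theta^*\ge1/(2|h|_\infty)$, the largest grid value gives the bound $\sqrt{\ell S}+2\ell|h|_\infty$. Otherwise a grid value in $(\theta^*/2,\theta^*]$ gives $3\sqrt{\ell S}$. ∎

### 6.2 Proof of Lemma 3.1

Suppose that $\mathcal G$ shatters $D$ points with margin $\varepsilon$. The Varshamov-Gilbert bound gives $e^{D/8}$ sign patterns which pairwise differ in at least $D/4$ places. The corresponding functions are $\varepsilon$-separated in $L^2$ of the uniform law on these points. By (3.1), $D\le c\varepsilon^{-\gamma}$.

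We use the following bound of Alon et al. (1997, Lemma 3.5). If a class of $[0,1]$-valued functions on $p$ points shatters at most $D$ points with margin $\varepsilon/4$, then it is covered by $\exp\{c(1+D)\log^2(2p/\varepsilon)\}$ supremum-norm balls of radius $\varepsilon$. Here $p\le Nm$, and $x\mapsto1/(1-x)$ is Lipschitz on $[0,1-\eta]$. Hence $\log|\mathcal V_j|\lesssim\varepsilon_j^{-\gamma}$ and $\ell_1\lesssim L_1$.

Let $\zeta_i$ be independent Rademacher or standard normal variables. The Donsker property gives $E\sup_\phi|\sum_{i\le N}\zeta_i\phi(X_i,Y_i)|\le c\sqrt N$ (VW, Lemmas 2.3.11 and 2.9.1). By contraction, the same bound holds with the factors $\Delta_i\mathbf 1_{\Phi\le B}$ inserted.

Sudakov's inequality states that a centered Gaussian process with $p$ indices at mutual canonical distance at least $\varepsilon$ has expected supremum at least $\varepsilon\sqrt{\log p}/c$ (Ledoux and Talagrand, 1991, Theorem 3.18). Applied given the pilot sample, it yields $\log|\mathcal F_N|=O_P(L_2)$. Thus $\ell_2\lesssim L_2$.

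Next use symmetrization and the contraction inequality (ibid., Theorem 4.12) for $x\mapsto x^2$ on $[-2B,2B]$. They give

$$E\sup_{\phi,f\in\mathcal F}\Big|\|\phi^\circ-f^\circ\|_N^2-E[\Delta_1(\phi^\circ-f^\circ)^2]\Big|\le cB/\sqrt N\le c/L_2,$$

and likewise for the pilot sample. Also $E[\Delta_1(\phi^\circ-f^\circ)^2]\ge\eta\|\phi^\circ-f^\circ\|_F^2$. So $\|\phi^\circ-f_\phi^\circ\|_N$ and $\|\phi^\circ-f_\phi^\circ\|_F$ are both $O_P(L_2^{-1/2})$, uniformly in $\phi$. The remaining claims follow because rounding costs at most $1/N$ and $\|\Phi\mathbf 1_{\Phi>B}\|_F\to0$. ∎

### 6.3 Proof of Lemma 3.4

For $\chi\in\mathcal D$, put $\bar\chi(z)=E[\chi(X,Y)\mid Z=z]$ and $y_i(\chi)=e^\chi_{i0}-\bar\chi(Z_i)$. We first prove that

$$N^{-1}\sum_iE\,y_i(\chi)^2\to0. \tag{6.2}$$

Fix $b$ in the second dictionary, and let $x_i=e^\chi_{i0}-b(Z_i)$. This variable is bounded and predictable. List (c) with $v=v^*$, together with (3.5), gives $|\sum_ix_i\xi_i(\chi,w)|\lesssim Nr$.

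By (3.3) and (2.2), $\xi_i(\chi,w)+y_i(\chi)$ is a bounded martingale difference plus $O(d_i)$. Hence $N^{-1}\sum_ix_iy_i(\chi)=o_P(1)$. Since $x_i=y_i(\chi)+(\bar\chi-b)(Z_i)$, boundedness gives

$$\limsup_NN^{-1}\sum_iE\,y_i(\chi)^2\le2|\chi|_\infty E|(\bar\chi-b)(Z)|.$$

The dictionary is dense in $L^1$ of the law of $Z$, which proves (6.2).

Now fix $l$. For large $N$, the grid contains $\mathbb T_l$. Let $I=(s',s]$ be an interval of the partition of $(-\infty,\tau]$ defined by $\mathbb T_l$, and let $t\in I$ lie in cell $k$. Write $q_i$ for the subprobability on $\mathbb A$ with $q_i(\psi)=e^\psi_{i0}$. By (2.3),

$$e_i^\chi(t)\{1-q_i(\mathbf 1_{y\le t_k})\}=q_i(\chi\mathbf 1_{y>t_k}).$$

The true counterpart is

$$\mu_\chi(t|Z_i)\,\mathbb P(Y_i\ge t\mid Z_i)=E[\chi(X_i,Y_i)\mathbf 1_{Y_i\ge t}\mid Z_i].$$

Replacing $t_k$ and $t$ by $s$ in these identities affects only the mass of $I$. Since $\mathbb P(Y_i\ge t\mid Z_i)\ge\eta$ and $|e_i^\chi|\le|\chi|_\infty$, subtraction gives

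$$|e_i^\chi(t)-\mu_\chi(t|Z_i)|\le c\big\{\mathbb P(Y_i\in I\mid Z_i)+|y_i(\mathbf 1_{y\in I})|+|y_i(\mathbf 1_{y\le s})|+|y_i(\chi\mathbf 1_{y>s})|\big\}. \tag{6.3}$$

Only finitely many functions of $\mathcal D$ occur on the right.

The definition of $A_i$ gives $E[A_i(e)^2\mid Z_i]\le c\int e^2\,dG(\cdot|Z_i)$. By orthogonality of martingale differences and boundedness,

$$E\{U_N(\chi)-\Xi_N(\chi)\}^2\le\frac cN\sum_iE\int_{t\le\tau}|e_i^\chi(t)-\mu_\chi(t|Z_i)|\,dG(t|Z_i).$$

By (6.2), (6.3) and conditional independence, the upper limit is at most $c\sum_I\mathbb P(Y\in I,\ C\in I)$. As $l\to\infty$, this tends to $c\,\mathbb P(Y=C\le\tau)=0$. ∎

### 6.4 Proof of Theorem 3.7

We perturb the two conditional laws in a correlated way, as in Robins et al. (2009). We superpose perturbations at different scales to obtain one fixed law, as in Ritov and Bickel (1990).

Let $\rho_{j,s}$, for $j\ge1$ and $1\le s\le\lceil e^{4^j}\rceil$, be independent Rademacher functions on $[0,1]$. Put $J_l=2^l$ for $l\ge0$. Given indices $s=(s_j)$ and signs $\sigma=(\sigma_l)$, define

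$$u=\frac14\sum_{j\ge1}2^{-j}\rho_{j,s_j},\qquad v=\frac18\sum_{l\ge0}\frac{\sigma_l}{\sqrt{J_l}}\sum_{J_l\le j<2J_l}2^{j-2J_l}\rho_{j,s_j}.$$

Then $|u|\le1/4$ and $|v|\le1/2$. Given $X$, let $C\in\{0,3\}$ and $Y\in\{1,2\}$ be independent, with

$$\mathbb P(C=3\mid X)=\frac{1+u}2,\qquad\mathbb P(Y=1\mid X)=\frac12\Big(1+\frac v{1+u}\Big).$$

These laws form $\mathcal P$. The outcomes $T=0,1,2$ have conditional probabilities $(1-u)/2$, $(1+u+v)/4$ and $(1+u-v)/4$, all at least $1/16$. So Assumption 1 holds, and $p_N=0$.

Let $\mathcal G$ consist of the functions $\mathbf 1_{t\ge0}(1-u)/2$. Fixing $s_1,\dots,s_j$ determines such a function to within $2^{-j}$, and there are at most $\exp(3\cdot4^j)$ choices. This gives (3.1) with $\gamma=2$.

*Separation.* The parameter $\vartheta=\frac12+\frac12E[v/(1+u)]$ depends only on $\sigma$. Write $u=u'+c_j\rho_{j,s_j}$ with $c_j=2^{-j-2}$. Then

$$E\frac{\rho_{j,s_j}}{1+u}=-c_j\,E\frac1{(1+u')^2-c_j^2}\le-2^{-j-3}.$$

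Changing $\sigma_l$ therefore changes $\vartheta$ by at least $\sqrt{J_l}\,4^{-J_l}/64$. With $n_l=16^{J_l}/8$, this is at least $2c\sqrt{\log n_l/n_l}$ for some $c>0$.

*Indistinguishability.* Give all $s_j$ and $\sigma_l$ independent uniform priors. Fix $l$, and condition on every parameter except the $s_j$ in the block $J_l\le j<2J_l$. Let $P_0$ be the law of one observation when this block is deleted from $u$ and $v$. It does not depend on $\sigma_l$.

The likelihood ratio of one observation with respect to $P_0$ is

$$\mathcal R_s=1+\sum_{J_l\le j<2J_l}\rho_{j,s_j}h_j,\qquad|h_j|\le2\cdot2^{j-2J_l},$$

where $h_j$ is a function of $T$ and of the Rademacher functions outside the block. The bound uses $2^{-j}\le2^{j-2J_l}$ within the block. Under $P_0$, the Rademacher functions of the block are independent of the $h_j$. Hence

$$E_0\mathcal R_s\mathcal R_{s'}=1+\sum_j\mathbf 1_{s_j=s_j'}E_0h_j^2,\qquad n_lE_0h_j^2\le4^j/2.$$

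The chi-square divergence from $P_0^{n_l}$ of the mixture over the block is thus at most

$$\prod_{j\ge J_l}\big(1+e^{-4^j}e^{4^j/2}\big)-1,$$

which tends to zero as $l\to\infty$.

The mixtures for $\sigma_l=1$ and $\sigma_l=-1$ are consequently at total variation distance $o(1)$, uniformly in the other parameters. By the separation bound, the prior average of

$$\mathbb P\Big(|\hat\vartheta_{n_l}-\vartheta|\ge c\sqrt{\log n_l/n_l}\Big)$$

is at least $1/2-o(1)$. By the reverse Fatou lemma, the upper limit of this probability is at least $1/2$ for some $(s,\sigma)$. ∎
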